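# LIMITS TO THE NORM REDUCING PROPERTY ON BRANCHING PARTIAL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonizing a Cauchy mean value function never increases the maximum error. For means on a linear order, Marshall's inequality says the same of the partial sums of the errors, in which noise cancels. We show that such a gain is impossible on many partial orders. Suppose the diagram of the order is connected, its paths through points of degree two have bounded length, and the pooled statistic is the mean, median or midrange. Then every seminorm reduced by isotonization is, up to a constant factor, as large on random signs as on any function which is bounded by one and sums to zero. On a product of $d\ge2$ chains, allowing a constant $C$ in the inequality gains a factor of order at most $dC^2$. For losses which control the difference between the two halves of a grid with even sides, we find the exact order of the possible gain over all isotonizations which reduce the maximum error. Least squares attains it.

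*AMS subject classifications.* Primary 62G05; Secondary 62G08.

*Key words and phrases.* Cauchy mean value functions, isotonic estimation, norm reducing, Marshall's inequality, lower bounds.

---

Let $S$ be a set of $k$ points with a partial order $\ll$. Upper layers, denoted by $L$ and $L'$, are the subsets whose indicators are isotone. Two comparable points are *adjacent* if they are distinct and no point lies strictly between them, and the resulting graph is the *diagram* of $S$. A function $M$ on the nonempty subsets of $S$ is a Cauchy mean value function if its value on a union of two disjoint sets lies between its values on those sets. Put

$$\alpha(s)=M(\{s\}),\qquad \hat\alpha(s)=\max_{L\ni s}\,\min_{L'\not\ni s}M(L-L'),$$

and write $|e|_\infty=\max_s|e(s)|$. Robertson and Wright (1974) proved that

$$|\hat\alpha-\theta|_\infty\le|\alpha-\theta|_\infty\quad\text{for all isotone }\theta, \tag{1}$$

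and deduced consistency of $\hat\alpha$ when the sample at each point is large.

Unless otherwise stated, we take one observation $\alpha(s)$ at each point and compute $M$ from these observations by a fixed rule. We call $M$ *balanced* if $M(A)=c$ whenever the observations in $A$, counted with multiplicity, are symmetric about $c$. The mean, the median (with the midpoint convention) and the midrange are balanced Cauchy mean value functions. Our lower bounds also cover these statistics with any common sample size, since the observations at each point may coincide.

With one observation per point the right side of (1) is not small. It is natural to seek another seminorm for which

$$\|\hat\alpha-\theta\|\le C\,\|\alpha-\theta\|\quad\text{for all data and all isotone }\theta, \tag{2}$$

and which is much smaller on noise than on a systematic error of the same amplitude. For means on a linear order, the inequality of Marshall (1970) gives (2) with $C=1$ and $\|e\|=\max_j|\sum_{i\le j}e(s_i)|$. This norm is of order $k^{1/2}$ on noise and of order $k$ on a step function. We ask whether (1) can be improved in a similar way on other orders, by any choice of seminorm.

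Let $Z$ be a random function on $S$ whose values are independent and equal to $\pm1$ with equal probabilities. For seminorms it suffices to consider this noise. Indeed, if $\xi$ has independent, identically distributed, integrable values, then symmetrization and Jensen's inequality give $E\|\xi\|\ge\frac12E|\xi(s_1)-\xi(s_2)|\cdot E\|Z\|$.

Our method is to choose $\theta$ so that isotonization performs a prescribed operation on the errors. Call a partition $B_1,\dots,B_m$ of $S$ *ordered* if $s\in B_i$, $t\in B_j$ and $s\ll t$ imply $i\le j$. We use two kinds, in each of which all blocks not mentioned are single points.

(a) One block is an adjacent pair $s\ll t$. To order the blocks, list the other predecessors of $t$, then the pair, then the remaining points.

(b) $S$ is a product of chains, and the blocks are intervals of lines parallel to one axis. Use the lexicographic order with that coordinate last.

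Given an ordered partition and a function $e$, choose $H>2|e|_\infty$ and put

$$\theta=jH\ \text{ on }B_j,\qquad \alpha=\theta+e,\qquad e'=\hat\alpha-\theta. \tag{3}$$

Since $\theta$ is isotone, (2) gives $\|e'\|\le C\|e\|$.

**LEMMA.** *Suppose $B_j$ is a chain, $M\ge jH+c$ on its nonempty initial segments, and $M\le jH+c$ on its nonempty final segments. Then $e'=c$ on $B_j$. In particular, $e'=e$ on blocks with one point.*

**PROOF.** The number $\gamma=jH+c$ equals $M(B_j)$, so $\alpha<\gamma$ on earlier blocks and $\alpha>\gamma$ on later ones. Let $L_j=\bigcup_{i\ge j}B_i$ and $s\in B_j$. If $s\notin L'$, then $L_j-L'$ consists of a nonempty initial segment of $B_j$ and points of later blocks. Hence $M(L_j-L')\ge\gamma$. In the same way $M(L-L_{j+1})\le\gamma$ whenever $s\in L$. Thus $\hat\alpha(s)=\gamma$. ∎

Let $\ell$ be the largest number of points in a path of the diagram all of whose points have degree two, with $\ell=0$ if there is no such point. Every product of two or more nontrivial chains has $\ell\le4$. The first theorem says that when $\ell$ is bounded, a reduced seminorm gains at most a constant factor from cancellation in the noise.

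**THEOREM 1.** *Suppose the diagram is connected, $M$ is balanced, and a seminorm satisfies* (2) *with $C=1$. Then, for every $g$ with $\sum_s g(s)=0$,*

$$\|g\|\le16(\ell+5)\,|g|_\infty\,E\|Z\|.$$

**PROOF.** Assume $k\ge2$ and $|g|_\infty\le1$. Write $\nu=E\|Z\|$, and let $\delta_s$ be the indicator of $\{s\}$.

*Averaging.* Replacing the values of $e$ at adjacent points $s\ll t$ by their average does not increase $\|e\|$. If $e(s)\ge e(t)$ this follows from the lemma, and otherwise we apply the lemma to $-e$.

The same is true of averaging over a path. Consider the functions $x$ which agree with $e$ off the path, have the same sum as $e$, and satisfy $\|x\|\le\|e\|$. They form a closed set, so one of them minimizes $\sum x(s)^2$. It must be constant on each edge of the path.

*Pairs.* Let $a_1,b_1,\dots,a_m,b_m$ be distinct points, forming a set $W$. Suppose each $a_i$ is joined to $b_i$ by a path with no interior point in $W$. The paths may intersect. We claim that

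$$\Big\|\sum_i c_i(\delta_{a_i}-\delta_{b_i})\Big\|\le4\nu\qquad\text{if all }|c_i|\le1. \tag{4}$$

Let $Z_W$ equal $Z$ on $W$ and zero elsewhere. By Jensen's inequality, $E\|Z_W\|\le\nu$. Starting from $Z_W$, average in turn over the paths for which $Z(a_i)=-1$ and $Z(b_i)=1$. Each averaging replaces the two end values by zero and leaves the interior values at zero. The result $Y$ therefore satisfies

$$\|Y\|\le\|Z_W\|,\qquad EY=\tfrac14\sum_i(\delta_{a_i}-\delta_{b_i}).$$

This proves (4) when all $c_i=1$. Interchanging $a_i$ and $b_i$ gives all choices of signs, and convexity gives (4).

*A spanning tree.* Choose a spanning tree of the diagram with as many leaves as possible. It has no path of $\ell+5$ points all of tree degree two. To see this, suppose $v_1,\dots,v_{\ell+5}$ were such a path. Some $v_i$ with $3\le i\le\ell+3$ has degree at least three in the diagram, so it lies on an edge $v_iw$ outside the tree. A diagram has no triangles, so the tree path from $v_i$ to $w$ has at least three edges. We may suppose it begins $v_i,v_{i+1},v_{i+2}$. Adding $v_iw$ and deleting $v_{i+1}v_{i+2}$ creates two leaves and destroys at most one, a contradiction.

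Root the tree at a leaf. For each point which has children, select one child. The edges to selected children divide the points into disjoint paths, called *arms*, each ending at a leaf. Colour the arms with two colours so that each arm not containing the root differs in colour from the arm containing the parent of its first point.

For a nonleaf $v$, let $\beta(v)$ be the first point at or after $v$ on its arm whose tree degree is not two. Let $j(v)\in\{0,\dots,\ell+4\}$ be the distance from $v$ to $\beta(v)$. If $\beta(v)$ is a leaf, put $\lambda(v)=\beta(v)$. Otherwise let $\lambda(v)$ be the end of an arm which starts at an unselected child of $\beta(v)$, the choice depending only on $\beta(v)$.

Divide the nonleaves into $2(\ell+5)$ classes according to $j(v)$ and colour. Within a class $\lambda$ is one-to-one. Indeed, the colour of $\lambda(v)$ shows which case of the definition applies, so $\lambda(v)$ determines $\beta(v)$ and hence $v$. Moreover, an interior point of the tree path from $v$ to $\lambda(v)$ is a nonleaf which has either a smaller value of $j$ or the other colour. Thus (4) applies to the pairs $(v,\lambda(v))$ of each class. It follows that

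$$f=\sum_{v\text{ nonleaf}}g(v)(\delta_v-\delta_{\lambda(v)})\qquad\text{satisfies}\qquad\|f\|\le8(\ell+5)\nu.$$

*The leaves.* The function $g-f$ is supported on the leaves and sums to zero. A leaf equals $\lambda(v)$ for at most $(\ell+4)+(\ell+5)$ points $v$, so $|g-f|_\infty\le2(\ell+5)$.

Consider the polytope of functions on the leaves which are bounded by one and sum to zero. An extreme point has at most one value other than $\pm1$, and that value must be $0$. It is therefore a sum of terms $\delta_a-\delta_b$ over disjoint pairs of leaves. Tree paths have no leaves in their interiors, so (4) bounds its seminorm by $4\nu$. Hence $\|g-f\|\le8(\ell+5)\nu$, and the theorem follows. ∎

The condition $\sum g(s)=0$ is needed because isotonized means preserve the total. The conclusion shows that a bound of size $E\|Z\|$ on $\|\hat\alpha-\theta\|$ admits every error which sums to zero and has amplitude at most $1/(16(\ell+5))$. This is a limitation of norm inequalities and does not mean that $\hat\alpha$ is inconsistent. For risk bounds on grids obtained by other methods, see Han, Wang, Chatterjee and Samworth (2019).

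The closest earlier work is that of Yang and Barber (2019). They show that least squares isotonization on a linear order is a contraction for a seminorm exactly when averaging two neighbours never increases that seminorm. They then obtain confidence bands from a norm built out of averages over windows. The first step of our proof adapts the necessity half of their theorem. Theorem 1 shows that their window norm has no counterpart with a comparable gain on a product of chains. The $L_p$ inequalities of Brunk (1965), which hold on every partial order, make no use of cancellation.

Häggström and Hirscher (2019) found a related exceptional role for the infinite path, in studying how high repeated averaging along edges can raise the value at one vertex. Spanning trees without long paths of degree two are studied by Lyngsie and Merker (2019).

Useful analogues of Marshall's inequality sometimes require a constant greater than one, as in Dümbgen, Rufibach and Wellner (2007). The proof above applies (2) an unbounded number of times and so cannot accommodate a constant. On product orders, two successive applications suffice.

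**THEOREM 2.** *Let $S$ be a product of $d\ge2$ chains, each with at least two points. Suppose $M$ is balanced and a seminorm satisfies* (2) *with $C\ge1$. Then, for every $g$ with $\sum_sg(s)=0$,*

$$\|g\|\le96\,d\,C(C+1)\,|g|_\infty\,E\|Z\|.$$

**PROOF.** Again let $|g|_\infty\le1$ and $\nu=E\|Z\|$. Fix distinct directions $i$ and $j$. Take any disjoint adjacent pairs $s_r\ll t_r$ in direction $j$. Apply (3) to $e=Z$, using as blocks those pairs on which $(Z(s_r),Z(t_r))=(1,-1)$. By the lemma, $Ee'=-\frac14\sum_r(\delta_{s_r}-\delta_{t_r})$. Also $\|Ee'\|\le C\nu$. Treating the two signs separately, we obtain

$$\Big\|\sum_r\pm(\delta_{s_r}-\delta_{t_r})\Big\|\le8C\nu \tag{5}$$

for every choice of signs.

Divide the lines in direction $i$ into three classes, according as their $j$th coordinate is $1$, even, or odd and greater than $1$. For each class, a unit shift forward or backward in direction $j$ carries all its lines to lines outside the class.

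Let $h$ be supported on one class and have values in $\{-1,0,1\}$. Suppose that on each line its partial sums are nonnegative and its total is zero. Let $u$ be $h$ minus its shift. By (5), $\|u\|\le8C\nu$.

Apply (3) to $u$, with the lines of the class as blocks. The values of $u$ on an initial segment of such a line consist of a collection symmetric about zero and some additional values $1$, either part possibly being empty. On a final segment the additional values are $-1$. Balance and the Cauchy property show that the lemma applies with $c=0$. Hence $u'=u-h$, and

$$\|h\|\le\|u\|+\|u'\|\le8C(C+1)\nu. \tag{6}$$

The bound (6) remains true if $h$ has values in $[-1,1]$. Indeed, let $F(x)$ denote its partial sums on a line and let $U$ be uniform on $[0,1)$. Then $\lfloor F(x)+U\rfloor-\lfloor F(x-1)+U\rfloor$ defines a function of the kind just treated, with expectation $h$.

Now let $f$ be supported on one class, with $|f|_\infty\le1$ and zero total on each line. Let $n_i$ be the length of these lines. Let $w$ have partial sums $\min(x,n_i-x)$ on each line of the class and vanish elsewhere. Then (6) applies to both $(w+f)/2$ and $(w-f)/2$, so $\|f\|\le16C(C+1)\nu$. Without the restriction to one class, the bound is $48C(C+1)\nu$.

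Finally, let $g_i$ be the average of $g$ over its first $i$ coordinates, so that $g_0=g$ and $g_d=0$. The difference $g_{i-1}-g_i$ is bounded by two and sums to zero on each line in direction $i$. Adding the $d$ resulting bounds proves the theorem. ∎

One might try to avoid these bounds by using another estimator, or a loss which is not a seminorm. The next theorem shows that, for losses which control a simple contrast, property (1) is itself the obstruction.

Let $S$ be a product of at least two chains, the first two having even lengths, and write $S=\{1,\dots,n\}\times P$. Define

$$c_y(e)=\sum_{x>n/2}e(x,y)-\sum_{x\le n/2}e(x,y),\qquad\varphi(e)=\frac1k\sum_{y\in P}c_y(e).$$

Thus $2\varphi(e)$ is the difference between the average errors on the two halves of $S$. For $C\ge1$ put

$$\Delta(C)=\max\{C^{-2},\ C^{-1}n^{-1/2},\ k^{-1/2}\}.$$

**THEOREM 3.** *On this set $S$, let $\alpha\mapsto\hat\alpha$ be any map into the isotone functions which satisfies* (1). *Let $D$ be any real-valued function such that*

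$$|\varphi(e)|\le D(e),\qquad D(\hat\alpha-\theta)\le C\,D(\alpha-\theta) \tag{7}$$

*for all $e$, all $\alpha$ and all isotone $\theta$. Then $E\,D(Z)\ge\Delta(C)/48$.*

**PROOF.** We first show that (1) implies

$$\min_{t\gg s}\alpha(t)\le\hat\alpha(s)\le\max_{t\ll s}\alpha(t), \tag{8}$$

where $t=s$ is allowed. Denote the right side by $\alpha^+(s)$ and let $\rho=\frac12\max(\alpha^+-\alpha)$. The function $\alpha^+-\rho$ is isotone and lies within $\rho$ of $\alpha$. By (1) it lies within $\rho$ of $\hat\alpha$, so $\hat\alpha\le\alpha^+$. The other inequality is symmetric.

Consequently, in (3) the function $e'$ is isotone on each block and lies there between the least and greatest values of $e$ on that block.

Define the seminorm $V(e)=k^{-1}\sum_y|c_y(e)|$. Apply (3) using as blocks the lines $\{1,\dots,n\}\times\{y\}$ for which $c_y(e)<0$. On these lines $c_y(e')\ge0$, and on the others $e'=e$. Hence $\varphi(e')\ge\frac12(V(e)+\varphi(e))$, and (7) gives

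$$V(e)\le2\varphi(e')-\varphi(e)\le(2C+1)D(e)\quad\text{for every }e. \tag{9}$$

Next divide the half $x\le n/2$ into $k/4$ adjacent pairs $s\ll t$, by pairing the values $2i-1$ and $2i$ of the second coordinate. Apply (3) to $Z$, using as blocks the pairs with $Z(s)=1$ and $Z(t)=-1$. Their number $N$ has expectation $k/16$.

On each such pair $-1\le Z'(s)\le Z'(t)\le1$, so the two absolute changes add to at least two. On each line, $Z'-Z$ has constant sign and vanishes for $x>n/2$. Therefore, by (9) and (7),

$$2N/k\le V(Z'-Z)\le V(Z')+V(Z)\le(2C+1)(C+1)D(Z).$$

Taking expectations gives $E\,D(Z)\ge1/(48C^2)$.

By Hölder's inequality with the second and fourth moments, a sum of $m$ random signs has expected absolute value at least $(m/3)^{1/2}$. Thus $EV(Z)\ge(3n)^{-1/2}$ and $E|\varphi(Z)|\ge(3k)^{-1/2}$. With (9) and (7), these give the other two bounds. ∎

Theorem 3 applies to every Cauchy mean value function, balanced or not, and so includes weighted means and percentiles. Under its assumptions, the bound $E|\varphi(\hat\alpha-\theta)|\le C\,E\,D(Z)$ for data $\theta+Z$ cannot tend to zero while $C$ stays bounded.

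The examples below show that Theorem 3 is sharp, that more can be said about medians and midranges, and that the restrictions in Theorem 1 are needed.

**EXAMPLE 1.** Let $M$ be the arithmetic mean, so that $\hat\alpha$ is the least squares isotonic regression. Here a form of Marshall's inequality does hold on product orders, with the sum and the maximum interchanged on one side. It shows that all three terms of $\Delta(C)$ have the correct order.

**THEOREM 4.** *Let $M$ be the mean and $S=\{1,\dots,n\}\times P$, where $P$ is any finite partially ordered set. For isotone $\theta$, let $F_y(x)$ and $\hat F_y(x)$ be the sums of $\alpha-\theta$ and $\hat\alpha-\theta$ over the points $(i,y)$ with $i\le x$. Then*

$$\max_x\Big|\sum_y\hat F_y(x)\Big|\le\sum_y\max_x|F_y(x)|. \tag{10}$$

*If $S$ is as in Theorem 3, then for every $C\ge1$ there is a norm $D$ satisfying* (7) *with $E\,D(Z)\le10\,\Delta(C)$.*

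**PROOF.** Put $e=\alpha-\theta$, $\hat e=\hat\alpha-\theta$ and $r=\alpha-\hat\alpha$. Write $r(A)=\sum_{s\in A}r(s)$. Let $B=\{\hat\alpha=c\}$ be a level set. For small $\varepsilon>0$, the functions $\hat\alpha\pm\varepsilon1_B$ and $\hat\alpha+\varepsilon1_{B\cap L}$ are isotone. The least squares property therefore gives $r(B)=0$ and $r(B\cap L)\le0$ for every upper layer $L$.

Fix $t\in\{1,\dots,n\}$ and let $J=\{(x,y):x\le t\}$. Its complement is an upper layer, so $r(J)\ge0$. To bound $r(J)$ above, associate with $B$ the upper layer

$$L=\{(x,y):\hat\alpha(t,y)>c,\ \text{ or }\ \hat\alpha(t,y)=c\text{ and }\theta(t,y)>c\}.$$

Since $r(B\cap L)\le0$,

$$r(B\cap J)\le r\big((B\cap J)-L\big)-r\big((B\cap L)-J\big). \tag{11}$$

Because $\hat\alpha$ is isotone, both sets on the right meet only lines with $\hat\alpha(t,y)=c$. Consider such a line.

If $\theta(t,y)\le c$, only the first set meets it, in an interval $x_y<x\le t$ with $x_y\ge0$. On this interval $r=e+\theta-c\le e$. If $\theta(t,y)>c$, only the second set can meet it, in a possibly empty interval $t<x\le x_y$ with $x_y\ge t$. On this interval $r\ge e$. In either case the line contributes at most $F_y(t)-F_y(x_y)$ to the right side of (11).

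Each $y$ occurs for exactly one level $c$. Summing over the levels gives

$$0\le r(J)\le\sum_y\big(F_y(t)-F_y(x_y)\big).$$

Since $\sum_y\hat F_y(t)=\sum_yF_y(t)-r(J)$, this sum lies between $\sum_yF_y(x_y)$ and $\sum_yF_y(t)$. This proves (10).

Now let $K(e)=k^{-1}\sum_y\max_x|F_y(x)|$. We have $k\varphi(\hat e)=\sum_y(\hat F_y(n)-2\hat F_y(n/2))$. Hence (10) and (1) give

$$|\varphi(\hat e)|\le3K(e),\qquad K(\hat e)\le|\hat e|_\infty\le|e|_\infty.$$

These inequalities show that the norm

$$D(e)=\max\{|\varphi(e)|,\ 3C^{-1}K(e),\ 3C^{-2}|e|_\infty\}$$

satisfies (7). Doob's inequality gives $EK(Z)\le2n^{-1/2}$, so

$$E\,D(Z)\le k^{-1/2}+6C^{-1}n^{-1/2}+3C^{-2}\le10\,\Delta(C).\qquad∎$$

Let $g$ equal $-1$ on the first half of $S$ and $1$ on the second. Then $D(g)\ge\varphi(g)=1$. Thus, on a cube of fixed dimension $d\ge2$ and even side $n$, the order $C^2$ in Theorem 2 is also attained throughout $1\le C\le n^{1/2}$.

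**EXAMPLE 2.** Let there be $m\ge2$ observations at each point, and let $M(A)$ be the median or the midrange of the pooled sample. Robertson and Wright (1974) report Malmgren's observation that isotonized medians need not reduce the $L_1$ error. If the diagram branches even once, a reduced seminorm is essentially determined by the two extreme errors.

**THEOREM 5.** *For either of these statistics, suppose a seminorm satisfies* (2) *with $C=1$. Suppose the diagram is connected and has a point of degree at least three. Then there is a function $G$ such that, for every $e$,*

$$G(\min e,\max e)\le\|e\|\le3G(\min e,\max e).$$

*Equality holds on the left unless, for some $c$, every edge joins $\{e>c\}$ to $\{e\le c\}$. In particular, it always holds if the diagram has an odd cycle.*

**PROOF.** We first show that *copying* the value of $e$ at one point onto an adjacent point does not increase $\|e\|$. Let the points be $s\ll t$. Changing sign if necessary, assume $e(s)>e(t)$, and form $\alpha$ by (3) with $\{s,t\}$ as a block.

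At every point take all observations equal to the value of $\alpha$. Then, at one of $s$ and $t$, move two observations by $h$ and $-h$, where $h>\alpha(s)-\alpha(t)$. This leaves $\alpha$ unchanged. The pooled midrange of the pair is the value of $\alpha$ at the altered point, and the pooled median is its value at the other point. For either statistic, the lemma can therefore be applied with $c=e(s)$ or with $c=e(t)$, as we choose.

Put $G(a,a)$ equal to the seminorm of the constant $a$, and now let $a=\min e<b=\max e$. Let $\mathscr W$ be the set of $\{a,b\}$-valued functions which are constant on at least one edge. We claim that every $w\in\mathscr W$ can be obtained from $e$ by copying. This is clear if $w$ is constant.

A *marking* assigns $a$ or $b$ to some of the points. Call it *attainable* if a function obtained from $e$ by copying agrees with it at the marked points. Attainability is unchanged by sliding a mark to an adjacent unmarked point, or by erasing one of two equal adjacent marks. Slides can take the marked set to any other set of the same size. Indeed, shifting the marks along a path from a marked point to an unmarked point vacates the first, fills the second, and otherwise preserves the marked set.

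Start with a nonconstant $w\in\mathscr W$ and erase one of two equal adjacent marks. Let $z$ have neighbours $z_1,z_2,z_3$. While at least three marks remain, slide them so that these three neighbours are marked and $z$ is not. Two of the three marks agree. Slide one of those two to $z$ and erase it.

Eventually one $a$ and one $b$ remain. Two such marks can be moved to $z_1,z_2$ and interchanged by way of $z_3$, so all their placements are equivalent under slides. The placement at a minimum and a maximum of $e$ is attainable. This proves the claim.

Hence $\|w\|\le\|e\|$ for all $w\in\mathscr W$. Taking $e$ itself in $\mathscr W$ shows that the nonconstant members have a common seminorm $G(a,b)$, which also bounds that of the constant members.

For $a\le c<b$, let $w_c$ equal $b$ on $\{e>c\}$ and $a$ elsewhere. Then $e$ is the average of the $w_c$, so $\|e\|=G(a,b)$ if they all belong to $\mathscr W$. Any $w_c\notin\mathscr W$ is a proper two-colouring of the diagram. Choose two points and write $w_c=w'+w''-w'''$, where the three functions are obtained by switching the value at the first point, the second, and both. The only other proper colouring switches all $k\ge4$ values, so these three functions belong to $\mathscr W$. Thus $\|w_c\|\le3G(a,b)$, and the upper bound follows. ∎

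A similar distinction among paths, cycles and branching graphs, with the same exceptional role for bipartite graphs, appears in the work of Li, Wu, Qi, Proutiere and Shi (2018) on two-valued gossip processes.

**EXAMPLE 3.** Return to the mean with one observation per point, and let $k\ge4$ be even. On a linear order $\ell=k-2$. Marshall's norm has $E\|Z\|\le2k^{1/2}$, while the step function $g$ with values $\pm1$ on the two halves has $\|g\|=k/2$. The factor in Theorem 1 must therefore grow at least as $\ell^{1/2}$. We have not determined whether linear growth is needed.

On a general order, the assumption $C=1$ in Theorem 1 cannot be relaxed at all. Let $s_1\ll s_i$ for $i=2,\dots,k$, with no other relations, so that $\ell=0$. Write $e=\alpha-\theta$ and $\hat e=\hat\alpha-\theta$. By (8), isotonization can only raise the values at $s_2,\dots,s_k$. It also preserves the total. Hence, by (1),

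$$\sum_s|\hat e(s)-e(s)|=2\big(e(s_1)-\hat e(s_1)\big)\le4|e|_\infty.$$

Let $g$ have values $\pm1$ and sum zero, and let $\varepsilon>0$. The norm

$$\|e\|=\Big|\sum_sg(s)e(s)\Big|+\frac4\varepsilon|e|_\infty$$

satisfies (2) with $C=1+\varepsilon$. Yet $\|g\|\ge k$, while $E\|Z\|\le k^{1/2}+4/\varepsilon$.
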